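# UNIVERSALITY OF CONVERGENCE DOMAINS FOR THE GENERAL MODULUS-BASED MATRIX SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** For an $H$-splitting of an $H_+$-matrix, the general modulus-based matrix splitting (GMMS) method converges when its diagonal parameter matrix is large enough. We study which sets can be its exact convergence domain. If one diagonal parameter varies, while the problem and the other parameters are fixed, the set of values giving convergence from every initial vector can be any $G_\delta$ subset of $(0,\infty)$, for instance the positive irrationals. This happens for Jacobi splittings of strictly diagonally dominant matrices of one fixed order, with local convergence for every value. Under such local convergence no other sets occur. For a scalar parameter matrix and convergence for all right-hand sides, we obtain every finite union of open intervals that is bounded away from zero and contains a half-line. In contrast, relaxation with weight at most $1/2$ gives convergence for every such splitting and all positive diagonal parameter matrices.

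**Keywords** Linear complementarity problems, GMMS method, $H$-splitting, convergence domain.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
$$w:=Az+q\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{1.1}$$
Let $\Omega_1,\Omega_2$ be positive diagonal matrices, and let $A\Omega_1=M-N$. The substitution $z=\Omega_1(|x|+x)$, $w=\Omega_2(|x|-x)$ turns (1.1) into a fixed-point equation and leads to the GMMS method of Li [8].

**Method 1.1.** [8] Starting from $x^{(0)}\in\mathbb R^n$, solve
$$(\Omega_2+M)x^{(k+1)}=Nx^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-q,\qquad k=0,1,\dots, \tag{1.2}$$
and put $z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)})$.

For $\Omega_1=I$ this is the modulus-based matrix splitting method of Bai [1].

We write $e=(1,\dots,1)^T$ and $a_+=\max(a,0)$. Maxima and minima of vectors are taken componentwise. The diagonal part, spectral radius and comparison matrix of $A$ are $D_A$, $\rho(A)$ and $\langle A\rangle$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A splitting is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix. SDD means strictly diagonally dominant by rows. See [3] for the basic properties of these classes. A $G_\delta$ set is a countable intersection of open sets; all open sets and all closed sets are of this kind.

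Throughout, $A$ is an $H_+$-matrix and $A\Omega_1=M-N$ is an $H$-splitting. Then (1.2) has a unique fixed point $x^*$. Since $|m_{ii}|>|n_{ii}|$ and $m_{ii}-n_{ii}>0$, the matrix $M$ is also an $H_+$-matrix. Thus the eigenvalues of $\Omega_2^{-1}M$ have positive real parts, and $\rho((\Omega_2+M)^{-1}(M-\Omega_2))<1$. The right-hand side of (1.2) equals
$$(M-\Omega_2)x^{(k)}+(\Omega_2\Omega_1^{-1}-A)z^{(k)}-q,$$
so $z^{(k)}$ converges if and only if $x^{(k)}\to x^*$. We call the method *convergent* if this holds for every $x^{(0)}$, and *locally convergent* if $x^*$ is asymptotically stable.

The admissible range of $\Omega_2$ has been studied in [1, 6, 8, 14]; see also the review [7]. Liu, Wu and Li enlarged the range of [8] as follows.

**Theorem 1.1.** [10] *Let $V$ be a positive diagonal matrix for which $(\langle M\rangle-|N|)V$ is SDD. Method 1.1 is convergent provided that*
$$\Omega_2e>D_A\Omega_1e-\tfrac12V^{-1}(\langle A\Omega_1\rangle+\langle M\rangle-|N|)Ve. \tag{1.3}$$

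Like its predecessors, (1.3) is a lower bound for $\Omega_2$. One may therefore expect an exact threshold, to be reached by further improvements. We show that in general there is none.

- Theorem 2.1 and Corollary 2.1 characterize the convergence domains of locally convergent families in which one entry of $\Omega_2$ varies. They are precisely the $G_\delta$ sets.
- Theorem 2.2 gives exact domains with prescribed gaps when $\Omega_2=\omega I$ and convergence is required for all $q$.
- Theorem 2.3 shows that relaxation with weight at most $1/2$ removes every condition on $\Omega_2$, and with it the need to find $V$.

The proof of Theorem 2.1 borrows two ideas from the theory of computation: storing a program in a real weight, from Siegelmann and Sontag [11], and restarting a computation with growing time limits, from Blondel et al. [4]. The closest results known to us concern undecidability of stability for piecewise affine systems [2, 4, 5]. They do not apply directly here, because the $H$-matrix hypothesis makes the associated recurrence $z\mapsto(Bz-q)_+$, $B=I-D_A^{-1}A$, a contraction. We overcome this by using the modulus term to amplify pulses.

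## 2. Main results

A *PL map* will mean a map built from coordinates and constants by finitely many linear combinations, maxima and minima. Let $\operatorname{clip}(p)=\min(e,p_+)$. For PL maps $g:\mathbb R^2\to[0,1]^m$ and $f:\mathbb R^m\to[0,1]^m$, put
$$c(\sigma,t)=\inf_{l\ge0}\,[f^l(g(\sigma,\sigma t))]_1,$$
where $f^l$ is the $l$-th iterate and $[\cdot]_1$ is the first coordinate. We call $(f,g)$ a *test* for a set $E\subset(0,1)$ if

- $c(\sigma,t)=0$ for all $\sigma\in[\frac12,1]$ when $t\in E$;
- $\inf_{\sigma\in[1/2,1]}c(\sigma,t)>0$ when $t\in(0,1)\setminus E$.

**Lemma 2.1.** (a) *The set of irrationals in $(0,1)$ has a test with rational coefficients.*

(b) *There is a PL map $f$ with rational coefficients such that every $G_\delta$ set $E\subset(0,1)$ has a test $(f,g_\beta)$ for some $\beta\in[0,1]$, where*
$$g_\beta(\sigma,\tau)=\operatorname{clip}(1,\sigma,\tau,0,0,0,\beta).$$

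**Proof.** (a) Take $g=\operatorname{clip}$ and
$$f(p)=\operatorname{clip}(\max(p_1-p_2,p_2),\min(p_1-p_2,p_2)).$$
This is the subtractive Euclidean algorithm. Its iterates tend to zero if $t$ is irrational. If $t$ has denominator $b$, the first coordinate remains a positive multiple of $\sigma/b$.

(b) Consider the following seven instructions on $p\in\mathbb R^7$:

1. $p_4\leftarrow0$ and $p_6\leftarrow1$;
2. $p_4\leftarrow p_4/2$;
3. $p_4\leftarrow(p_4+p_2)/2$;
4. $p_5\leftarrow|p_3-p_4|$;
5. $p_5\leftarrow2p_5$;
6. $p_6\leftarrow p_6/2$;
7. $p_1\leftarrow\max(p_5,p_6)$.

Let $f_i$ execute instruction $i$, replace $p_7$ by $16p_7-2i$, and apply clip. With $J_i=[2i/16,(2i+1)/16]$, define
$$f(p)=\max_{1\le i\le7}\big(f_i(p)-16\operatorname{dist}(p_7,J_i)e\big)_+ .$$
Then $f(p)=f_i(p)$ whenever $p_7\in J_i$. Hence, for $\beta=\sum_{l\ge1}2i_l16^{-l}$, the iterates of $f$ execute any prescribed sequence of instructions $i_1,i_2,\dots$.

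Write $E=\bigcap_jU_j$ with open sets $(0,1)=U_1\supset U_2\supset\cdots$. List all triples $(j,k,\gamma)$, with $j,k\ge1$ and $\gamma$ a dyadic rational, for which $(\gamma-2^{-k},\gamma+2^{-k})\subset U_j$. For each triple, a finite string of instructions produces $p_4=\sigma\gamma$ and then changes $p_1$ once, to
$$\max\{2^{-j},\min(1,2^k\sigma|t-\gamma|)\}. \tag{2.1}$$
Let $\beta$ encode the concatenation of these strings.

If $t\in E$, then for every $j$ some listed triple has $2^k|t-\gamma|\le2^{-j}$, so $c(\sigma,t)=0$. If $t\notin U_{j_0}$, then (2.1) is at least $1/2$ for $j\ge j_0$ and at least $2^{-j_0}$ otherwise. □

We now give the main result.

**Theorem 2.1.** *Let $\eta\in(0,1)$ be rational. There exist an order $n$, a vector $q\in\mathbb Q^n$, numbers $\omega_2,\dots,\omega_n\in\{\eta,1\}$, and SDD matrices $A_\beta$ $(0\le\beta\le1)$ with unit diagonal, only one entry of which depends on $\beta$, with the following properties. Apply Method 1.1 to LCP$(q,A_\beta)$ with*
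$$\Omega_1=I,\qquad M=I,\qquad N=I-A_\beta,\qquad \Omega_2=\operatorname{diag}(\omega,\omega_2,\dots,\omega_n).$$

(i) *The method is locally convergent for all $\omega>0$ and all $\beta$.*

(ii) *For every $G_\delta$ set $G\subset(0,\infty)$ there is a $\beta$ such that the method is convergent for each $\omega\in G$, and has an unbounded sequence of iterates for each $\omega\in(0,\infty)\setminus G$.*

**Proof.** Put $t=1/(1+\omega)$. The image $E$ of $G$ under this homeomorphism is a $G_\delta$ subset of $(0,1)$. We construct the problem from a test $(f,g)$ for $E$.

**Step 1. Building blocks.** Write $A=I-B$, where $B$ has zero diagonal, and write time as an argument. Then (1.2) reads
$$(\omega_i+1)x_i(k+1)=(\omega_i-1)|x_i(k)|+W_i(k),\qquad W=Bz-q, \tag{2.2}$$
where $z=2x_+$ and $\omega_1=\omega$. We regard $i$ as a node with input $W_i$ and output $z_i$, and $b_{ij}$ as the weight of an edge from $j$ to $i$.

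An *ordinary node* has $\omega_i=1$, so that $z_i(k+1)=W_i(k)_+$. Recall that $\max(a,b)=a+(b-a)_+$ and $a=a_+-(-a)_+$. Therefore an acyclic network of ordinary nodes can compute, with a fixed delay, any nonnegative PL function of finitely many present and past values of given outputs. The computation is exact after finitely many steps, whatever the initial state.

An *amplifier* consists of a node with $\omega_i=\eta$ and two ordinary delay nodes in series. Put $a=(1-\eta)/(1+\eta)\in(0,1)$. Given a signal $r(k)\ge0$, the delay nodes supply $r(k-2)$, and we set
$$W_i(k)=\frac{r(k)+a^2r(k-2)}{1+a}.$$
Then $\xi=2x_i$ satisfies
$$\xi(k+1)=-a|\xi(k)|+r(k)+a^2r(k-2). \tag{2.3}$$
Call $r$ *separated* if $r(k)r(k+1)=0$ for all $k$. For such $r$, substitution shows that $\xi(k)=r(k-1)-ar(k-2)$ solves (2.3), with output $\xi(k)_+=r(k-1)$.

Since (2.3) is a contraction in $\xi$, an incoming signal $r(k)+o(1)$ with $r$ separated produces the output $r(k-1)+o(1)$ from every initial state. This holds even when $r$ is unbounded. On the other hand, the total weight of the paths through an amplifier is only
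$$\kappa=\frac{1+a^2}{1+a}<1.$$

**Step 2. The network.** Take $m+4$ parallel chains, each of $\ell$ amplifiers, with $\ell$ to be fixed in Step 3. Denote their final outputs by
$$y(k)=(u,\alpha,v,\mu,p)(k)\ge0,\qquad p(k)\in\mathbb R^m.$$
Node 1 receives $W_1(k)=u(k)/16+u(k-1)/2$, so
$$2x_1(k+1)=(1-2t)|2x_1(k)|+t\big(u(k)/8+u(k-1)\big). \tag{2.4}$$
Define
$$\begin{aligned}
\sigma(k)&=u(k+1)/8+u(k)-2z_1(k+1),\\
\tau(k)&=z_1(k+2)-z_1(k+1),\\
\zeta(k)&=\min(z_1(k+1),z_1(k+2)).
\end{aligned}$$
By (2.4),
$$\zeta(k)>0\quad\Longrightarrow\quad\tau(k)=t\sigma(k). \tag{2.5}$$

Multiplying all constant terms in $f$ and $g$ by $u$ gives PL maps $\hat f,\hat g$, with $\hat f=uf(p/u)$ and $\hat g=ug(\sigma/u,\tau/u)$ for $u>0$. Put
$$\begin{aligned}
\chi&=\min(u,(2v-u)_+),\\
h&=(8-u)_++(3-\zeta)_++(u/2-\sigma)_++(\sigma-u)_+\\
&\qquad+\min(\chi,u-\chi)+(\mu-[p]_1)_+ .
\end{aligned}$$
All six terms of $h$ are nonnegative. Define $\tilde y=(\tilde u,\tilde\alpha,\tilde v,\tilde\mu,\tilde p)$ by
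$$\begin{gathered}
\tilde u=16u,\qquad \tilde\alpha=32\alpha+h,\qquad \tilde v=\max(1,32\min(v,u-v)),\\
\tilde\mu=16\max(\mu,1),\qquad \tilde p=16\max(\hat f-\chi e,\ \hat g-(u-\chi)e,\ 0),
\end{gathered} \tag{2.6}$$
and let
$$s=\min(\tilde y,\,32(u-\alpha-1)_+e),\qquad r(k)=(s(k)-s(k-1)-s(k+1))_+ . \tag{2.7}$$
Here $u$ is a growing unit, $p/u$ runs the test, and the timer $v$ restarts it. The ratio $\mu/u$ is a proposed lower bound for $c(\sigma,t)$. The alarm $\alpha$ extinguishes the signal unless $h$ stays small.

Each component of $r$ is separated. Indeed, $s\ge0$, so $r_i(k)>0$ implies $s_i(k)>s_i(k+1)$ and hence $r_i(k+1)=0$.

Use ordinary nodes to deliver $r(k)$ to the chains at time $k+\ell_0$, where $\ell_0\ge4$ is fixed. With $L=\ell_0+\ell$, every sequence of iterates satisfies
$$y(k+L)=r(k)+o(1). \tag{2.8}$$
For the test of Lemma 2.1(b), a single node forms the signal $\beta u$. All other weights, and $q$, are rational and independent of $\beta$.

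**Step 3. Diagonal dominance and local convergence.** Every cycle in the graph of $B$ passes through a node carrying a component of $y$. The sum of the absolute weights of all paths from these nodes to their first return to this set of nodes is at most $C\kappa^\ell$. Here $C$ is independent of $\ell$ and $\beta\in[0,1]$. Fix $\ell$ with $C\kappa^\ell<1$. Then $\sum_k|B|^k$ converges, so $A$ is an $H_+$-matrix and its Jacobi splitting is an $H$-splitting.

Let $V=\operatorname{diag}((I-|B|)^{-1}e)$, evaluated at $\beta=1$. Then $V^{-1}AV$ is SDD for every $\beta$. Replacing $A,q$ by $V^{-1}AV,V^{-1}q$ merely replaces $x(k)$ by $V^{-1}x(k)$. These are the data of the theorem, and we continue in the unscaled variables.

Regard the signals entering the chains as external. The network is then acyclic, and each equation (2.2) is a contraction in its own variable. For zero external signals it has a rest state, in which $y=0$ and $r=0$. This state is therefore $x^*$. Induction along the network gives two facts:

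- the deviation from $x^*$ is bounded by a constant times the sum of the initial deviation and the largest external signal so far;
- the deviation tends to zero if the external signals eventually vanish.

Now let $x(0)$ be close to $x^*$. During a fixed initial period, the signals entering the chains are small by continuity. Afterwards they vanish by (2.7), as long as $u<1$ at all earlier times. By induction and the first fact, $u<1$ persists and $x(k)$ stays close to $x^*$. The second fact gives $x(k)\to x^*$. This proves (i).

**Step 4. Nonconvergence implies $t\notin E$.** Suppose that $x(k)\not\to x^*$. Call $k$ *live* if $u(k)-\alpha(k)>1$. At all other times $s(k)=r(k)=0$.

By separation and (2.8), two consecutive large times cannot both be live. Thus $r(k)=s(k)$ for large $k$. Also, if a large $k$ is not live, then neither is $k+L$. By Step 3 there are infinitely many live times. Hence all large times in some residue class modulo $L$ are live.

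Index this class by $j$, so that $y_{j+1}=s_j+o(1)$. All statements below concern large $j$.

We have $u_{j+1}\le16u_j+o(1)$, so $u_j=O(16^j)$. If the cap $32(u_j-\alpha_j-1)$ in (2.7) acted on $\tilde\alpha_j$, we would get $\alpha_{j+1}\ge u_{j+1}-o(1)$, which is impossible at a live time. Thus
$$\alpha_{j+1}=32\alpha_j+h_j+o(1).$$
If some $\alpha_j\ge1$, then $\alpha$ subsequently grows by a factor of at least 31 per step and overtakes $u$. Therefore
$$\alpha_j<1,\qquad h_j\le2. \tag{2.9}$$
In particular, $u_j\ge6$ and $\zeta_j\ge1$. Hence $\tau_j=t\sigma_j$ by (2.5).

The cap is now at least $32(u_j-2)\ge16u_j$, so it does not act on $\tilde u_j,\tilde v_j,\tilde p_j$. It follows that $u_j/16^j$ has a positive limit and that $p_j\le(u_j+1)e$. By (2.9), $\mu_j\le u_j+3$, so the cap does not act on $\tilde\mu_j$ either. Then (2.6) shows that $\mu_j/16^j$ also has a positive limit. Using $h_j\le2$ again, we find $c_0>0$ such that
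$$[p_j]_1/u_j\ge c_0\quad\text{for all large }j. \tag{2.10}$$

By (2.9), either $\chi_j\le2$ or $\chi_j\ge u_j-2$. Call $j$ a *restart* in the second case. There are infinitely many restarts. Otherwise we would eventually have $v_j\le u_j/2+1$, and hence $\min(v_j,u_j-v_j)\ge\frac34v_j$. This would give
$$v_{j+1}\ge\max(1,24v_j)-o(1),$$
contradicting $v_j=O(16^j)$.

At a restart, $v_j\ge u_j-1$, so $v_{j+1}\le33$. In general, $v_{j+1}\le32v_j+2$. Therefore, for each fixed $l\ge1$, we have $\chi_{j+l}=0$ for all sufficiently late restarts $j$.

By (2.9), we can choose a sequence of restarts along which $\sigma_j/u_j\to\bar\sigma\in[\frac12,1]$. Along this sequence, (2.6) and continuity give
$$p_{j+1+l}/u_{j+1+l}\longrightarrow f^l(g(\bar\sigma,\bar\sigma t))\qquad(l=0,1,\dots).$$
By (2.10), $c(\bar\sigma,t)\ge c_0$. Thus $t\notin E$.

**Step 5. An unbounded sequence for $t\notin E$.** Choose $c_0\in(0,1]$ with $c(\sigma,t)\ge c_0$ on $[\frac12,1]$. Let $u_0\ge\max(60/t,1/c_0)$ be a power of two, and put
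$$y_0=(u_0,\,0,\,u_0,\,c_0u_0,\,u_0e).$$
Start from $x^*$, modified only in the last amplifier of each chain. There, let both the main node and the first delay node have the corresponding component of $y_0$ as output. This is the state produced by a single incoming pulse at time $-1$.

Put $y(k)=0$ for $k<0$. By Step 1, (2.8) holds without error for all $k>-L$. Hence $y(k)=0$ unless $L$ divides $k$, and the vectors $y_j=y(jL)$ satisfy $y_{j+1}=s_j$. We claim that for every $j$:

- $u_j=16^ju_0$, $\alpha_j=0$ and $\mu_j=c_0u_j$;
- $v_j$ is a power of two in $[1,u_j]$;
- $p_j/u_j$ equals $e$ if $j=0$, and otherwise has the form $f^l(g(\sigma,\sigma t))$ with $\sigma\in[\frac12,1]$.

Assume this up to $j$. From (2.4) and $x_1(0)=0$,
$$|2x_1(jL)|\le\tfrac98t\sum_{i<j}u_i\le\tfrac3{40}tu_j .$$
Two more applications of (2.4) yield
$$\tfrac1{20}tu_j\le2x_1(jL+1)\le\tfrac15tu_j,\qquad 2x_1(jL+2)\ge\tfrac45tu_j .$$
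Thus $\zeta_j\ge3$, $u_j/2\le\sigma_j\le u_j$ and $\tau_j=t\sigma_j$. Moreover, $\chi_j\in\{0,u_j\}$ and $\mu_j\le[p_j]_1$. So $h_j=0$, and the cap does not act.

If $v_j=u_j$, as happens at $j=0$, then (2.6) gives $v_{j+1}=1$ and restarts the test. Otherwise it doubles $v/u$ and applies $f$ to $p/u$. This proves the claim. Since $u_j\to\infty$, the iterates are unbounded. Together with Step 4, this proves (ii). □

**Corollary 2.1.** *Fix $A,q,\Omega_1,M,N$ and all but one diagonal entry $\omega$ of $\Omega_2$. If Method 1.1 is locally convergent for every $\omega>0$, then the set of $\omega$ for which it is convergent is a $G_\delta$ set. Every $G_\delta$ subset of $(0,\infty)$ arises in this way.*

**Proof.** Only the first assertion remains to be proved. Let $(z^*,w^*)$ solve (1.1). The vector $x^*(\omega)=\frac12(\Omega_1^{-1}z^*-\Omega_2^{-1}w^*)$ is continuous and has a constant sign pattern. Near it, the error therefore evolves by a positively homogeneous map $\Phi_\omega(\xi)$, jointly continuous in $\omega$ and $\xi$.

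Asymptotic stability at $\omega_0$ gives uniform attraction of a small closed ball. By homogeneity, $\|\Phi_{\omega_0}^K(\xi)\|\le\frac12\|\xi\|$ for some $K$. The same inequality holds with $\frac34$ for nearby $\omega$. For those $\omega$, a ball of fixed radius around $x^*(\omega)$ is attracted to $x^*(\omega)$.

Thus the pairs $(\omega,x^{(0)})$ giving convergent sequences form an open set. By compactness, the set of $\omega$ giving convergence for all $\|x^{(0)}\|\le R$ is open. Intersect these sets over $R=1,2,\dots$. □

Using Lemma 2.1(a) in the proof of Theorem 2.1 gives the following.

**Corollary 2.2.** *There are a rational SDD matrix $A$ with unit diagonal, a rational vector $q$, and positive rationals $\omega_2,\dots,\omega_n$ with the following property. For the Jacobi splitting, $\Omega_1=I$ and $\Omega_2=\operatorname{diag}(\omega,\omega_2,\dots,\omega_n)$, Method 1.1 is convergent if and only if $\omega>0$ is irrational.*

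Conditions such as (1.3), $M$-matrix tests, and bounds on the spectral radii of finitely many semialgebraically defined matrices are semialgebraic in the data. By the Tarski–Seidenberg theorem, this remains true after quantifying over auxiliary matrices such as $V$. Such a condition selects finitely many intervals and points on the $\omega$-axis. By Corollary 2.2, no condition of this kind is necessary and sufficient for convergence on each individual problem.

For comparison, Theorem 1.1 gives convergence whenever $\Omega_1=I$ and $\Omega_2\ge D_A$. In Theorem 2.1 we have $\Omega_2\ge\eta D_A$ for all $\omega\ge\eta$, and $\eta$ may be as close to 1 as we wish.

We turn to scalar parameters and to relaxation. Given $0<\theta\le1$, let $y^{(k)}$ be the vector produced from $x^{(k)}$ by (1.2), and set
$$x^{(k+1)}=(1-\theta)x^{(k)}+\theta y^{(k)}. \tag{2.11}$$
This is a scalar form of the relaxation of Zheng, Li and Vong [15]. The choice $\theta=1$ gives Method 1.1.

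**Lemma 2.2.** *Let $\Omega_1=I$, let $S$ be diagonal with $|S|\le I$, and put*
$$J_S=(\Omega_2+M)^{-1}(N+(\Omega_2-A)S).$$
*If $(1-\theta)I+\theta J_S$ has the eigenvalue $-1$, then (2.11) has an orbit of period two for some $q$.*

**Proof.** Let $\delta$ be a real eigenvector, and put $x=(S|\delta|+\delta)/2$ and $\bar x=(S|\delta|-\delta)/2$. Then $x-\bar x=\delta$ and $|x|-|\bar x|=S\delta$. Hence the image of $x$ minus the image of $\bar x$ is $-\delta$ for every $q$. Choose $q$ so that $x$ is mapped to $\bar x$. Then $\bar x$ is mapped to $x$. □

The next two proofs sum squared errors over time, following the small-gain approach of Zames [12]. For a scalar sequence $\xi$, write
$$\|\xi\|^2=\sum_{k=0}^K|\xi^{(k)}|^2,\qquad (\xi')^{(k)}=\xi^{(k+1)}.$$
Terms $O(1)$ are bounded independently of $K$. In particular, $\|\xi\|^2\le\|\xi'\|^2+O(1)$.

**Theorem 2.2.** *Let $G\subset(0,\infty)$ be a finite union of open intervals that is bounded away from zero and contains a half-line. There is an $H$-splitting of a positive diagonal matrix $A$ such that Method 1.1, with $\Omega_1=I$ and $\Omega_2=\omega I$, is convergent for all $q$ if and only if $\omega\in G$.*

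**Proof.** In this proof, put $t=1/\omega$. Given $r\ge1$ and $C,t_1,\dots,t_r>0$, we first construct a splitting whose domain is described by
$$\pi(t):=Ct\prod_{i=1}^r|t-t_i|<1. \tag{2.12}$$

Use one coordinate $x_0$ and $r$ pairs $x_{i,1},x_{i,2}$. Let the corresponding diagonal entries of $A$ be $d_0=1/t_0$ and $d_i=1/t_i$, the latter taken twice. Put $o_0=x_0$ and $o_i=x_{i,1}-x_{i,2}$. Define $N$ and $M=A+N$ by
$$(Nx)_0=Co_r,\qquad (Nx)_{i,1}=(Nx)_{i,2}=o_{i-1}.$$
Choose $0<t_0\le\min_{i\ge1}t_i$ so small that $2Ct_0\prod_{i\ge1}(4t_i)<1$. This number is the total weight of the first-return paths to coordinate 0 in $2A^{-1}|N|$, and every cycle passes through that coordinate. Hence $\langle M\rangle-|N|=A-2|N|$ is a nonsingular $M$-matrix.

Set
$$\Gamma=C\max(t,t_0)\prod_{i=1}^r|t-t_i|.$$
Both $\Gamma$ and $\pi(t)$ are less than 1 for $t\le t_0$. Thus (2.12) is equivalent to $\Gamma<1$.

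**Case (I): $\Gamma<1$.** Let $\xi=x-x^*$ and $\varphi=|x|-|x^*|$, so that $|\varphi|\le|\xi|$. Each coordinate in group $i$ satisfies
$$(\omega+d_i)\xi'=(\omega-d_i)\varphi+W_i,$$
where $W_i$ is the corresponding component of $-N(\xi'-\xi)$. For that coordinate we obtain
$$\|\xi'\|\le\tfrac12\max(t,t_i)\|W_i\|+O(1). \tag{2.13}$$
In particular, $\|W_1\|\le\max(t,t_0)\|W_0\|+O(1)$.

For $i\ge1$, let $Y$ and $Z$ be the difference and the sum of the two errors in pair $i$. Put $b=(\omega-d_i)/(\omega+d_i)$ and $X=2W_i/(\omega+d_i)$. The parallelogram identity gives
$$\|Y'\|^2+\|Z'-X\|^2\le b^2(\|Y'\|^2+\|Z'\|^2)+O(1).$$
For real numbers $Z,X$ we have $b^2Z^2-(Z-X)^2\le b^2X^2/(1-b^2)$. Hence
$$\|Y'\|\le\frac{|b|}{1-b^2}\|X\|+O(1)=\tfrac12|t-t_i|\,\|W_i\|+O(1),$$
and so $\|Y'-Y\|\le|t-t_i|\,\|W_i\|+O(1)$.

Going around the cycle yields $\|W_0\|\le\Gamma\|W_0\|+O(1)$. Thus all $W_i$ are square summable. By (2.13), so are all the errors.

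**Case (II): $\Gamma\ge1$.** The matrix $I+J_S$ is singular exactly when $T+N$ is singular, where
$$T=\tfrac12(\omega I+A+(\omega I-A)S).$$
Each diagonal entry of $T$ can be chosen independently between $\omega$ and the corresponding entry of $A$. Eliminating the pairs successively shows that $T+N$ is singular if
$$(-1)^{r+1}\frac C{T_0}\prod_{i=1}^r\Big(\frac1{T_{i,1}}-\frac1{T_{i,2}}\Big)=1.$$
The left side takes all values in $[-\Gamma,\Gamma]$. By Lemma 2.2, the method fails to converge for some $q$. This establishes (2.12).

In the variable $t$, the complement of $G$ consists of a half-line $[t_*,\infty)$ and finitely many intervals $[a,b]\subset(0,t_*)$, possibly with $a=b$. For the half-line, take $\pi(t)=2t|t-t_*/2|/t_*^2$. Then $\pi(t)\ge1$ exactly when $t\ge t_*$.

For $[a,b]$, take $t_1=\dots=t_r$, with
$$t_1=b+\frac{b-a}{(b/a)^{1/r}-1}\quad(a<b),\qquad t_1=(r+1)a\quad(a=b).$$
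Choose $r$ so large that $t_1\ge t_*$, and choose $C$ so that $\pi(a)=1$. The function $\pi$ is strictly log-concave on $(0,t_1)$. It satisfies $\pi(b)=1$, and it has its maximum on this interval at $a$ if $a=b$. Hence $\{\pi\ge1\}\cap(0,t_*)=[a,b]$.

The direct sum of these splittings has the intersection of their domains as its domain, and this intersection is $G$. □

All of these failures of convergence disappear after relaxation. For $N=0$, passing from $\theta=1$ to $\theta=1/2$ is the familiar passage from Peaceman–Rachford to Douglas–Rachford splitting [9]. The next theorem covers every $H$-splitting. Its estimate (2.16) is a simple discrete inequality of Zames–Falb type [13].

**Theorem 2.3.** *Let $A$ be an $H_+$-matrix, let $\Omega_1,\Omega_2$ be arbitrary positive diagonal matrices, and let $A\Omega_1=M-N$ be an $H$-splitting. If $0<\theta\le1/2$, then (2.11) converges to $x^*$ for every $q$ and every $x^{(0)}$. This statement is false for each $\theta\in(1/2,1]$.*

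**Proof.** Put
$$\xi=x-x^*,\qquad \psi=y-x^*,\qquad \varphi=|x|-|x^*|,$$
and let $P=\psi+\varphi$, $R=\psi-\varphi$ and $U=\xi+\varphi$. At every step,
$$\Omega_2R+MP=NU. \tag{2.14}$$

By convexity, $(\xi_i')^2\le(1-\theta)\xi_i^2+\theta\psi_i^2$. Therefore
$$P_iR_i\ge\psi_i^2-\xi_i^2\ge\theta^{-1}\big((\xi_i')^2-\xi_i^2\big). \tag{2.15}$$
The partial sums of $P_iR_i$ are thus bounded below.

Next, $U_i=2(x_i)_+-2(x_i^*)_+$ is a nondecreasing function of $x_i$ with Lipschitz constant 2. Its primitive $\Psi_i$ vanishing at $x_i^*$ is nonnegative. With $\Delta=x_i'-x_i=\theta(P_i-U_i)$, we have $\Psi_i(x_i')-\Psi_i(x_i)\le U_i\Delta+\Delta^2$. Since $\theta\le1/2$,
$$P_i^2-U_i^2=\frac2\theta\Big(U_i\Delta+\frac{\Delta^2}{2\theta}\Big)\ge\frac2\theta\big(\Psi_i(x_i')-\Psi_i(x_i)\big). \tag{2.16}$$
Summation gives $\|U_i\|\le\|P_i\|+O(1)$.

Multiply row $i$ of (2.14) by $P_i$ and sum over time. By (2.15) and the Cauchy–Schwarz inequality,
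$$m_{ii}\|P_i\|^2\le\|P_i\|\Big(\sum_{j\ne i}|m_{ij}|\,\|P_j\|+\sum_j|n_{ij}|\,\|U_j\|\Big)+O(1).$$
Consequently
$$(\langle M\rangle-|N|)(\|P_1\|,\dots,\|P_n\|)^T\le O(1)e.$$
The inverse of the matrix on the left is nonnegative, so $P$ and $U$ are square summable. By (2.14), so is $R$. Hence $\xi=U-(P-R)/2\to0$.

For the last assertion, take $\Omega_1=M=I$, $\Omega_2=\omega I$ and
$$A=\begin{bmatrix}1&-\mu\\-\mu&1\end{bmatrix},\qquad 0<\mu<1.$$
For $S=sI$, the eigenvalue of $J_S$ on $(1,-1)^T$ is $(-\mu+(\omega-1-\mu)s)/(1+\omega)$. It exceeds $-1$ at $s=-1$. At $s=1$ it tends to $-3$ as $\mu\to1$ and $\omega\to0$. For $\theta\in(1/2,1]$ it can therefore be made equal to $1-2/\theta\in(-3,-1]$, and Lemma 2.2 applies. □

Theorem 2.1 varies one entry of $\Omega_2$ and keeps $q$ fixed. We do not know whether domains of the same complexity occur for $\Omega_2=\omega I$, or when convergence is required for all $q$. We close with two examples comparing Theorems 2.2 and 2.3 with Theorem 1.1.

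**Example 2.1.** Let $\Omega_1=I$, $\Omega_2=\omega I$, and
$$A=\begin{bmatrix}400&0&0\\0&6&0\\0&0&6\end{bmatrix},\qquad N=\begin{bmatrix}0&150&-150\\1&0&0\\1&0&0\end{bmatrix},\qquad M=A+N.$$
Every admissible $V=\operatorname{diag}(v_1,v_2,v_3)$ has $v_2,v_3>v_1/3$, so (1.3) requires $\omega>100$. The exact condition (2.12) is $25|\omega-6|<\omega^2$. Thus Method 1.1 is convergent for all $q$ precisely when
$$\omega\in(5,10)\cup(15,\infty).$$
Increasing $\omega$ from 8 to 10 destroys convergence. Indeed, for $\omega=10$ and $q=(-12000,50,-18)^T$, the iteration exchanges $(30,-5,0)^T$ and $(0,0,3)^T$.

**Example 2.2.** Let $\Omega_1=I$, $A=\operatorname{tridiag}(1,4,1)$ and $M=\operatorname{tridiag}(2,4,0)$, with $n\ge3$. The range given in [10, Example 2.2] is $\Omega_2>3I$. Since $\langle M\rangle-|N|=\operatorname{tridiag}(-3,4,-1)$ is irreducibly diagonally dominant, the splitting is an $H$-splitting. By Theorem 2.3, iteration (2.11) with $\theta=1/2$ converges for every positive diagonal $\Omega_2$.

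## References

[1] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numerical Linear Algebra with Applications, 2010, 17, 917–933.

[2] B. Baeumer and C. Kresin, *Undecidability of stationarity for signed ReLU Hawkes processes*, arXiv:2612.04766, 2026.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[4] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, *Deciding stability and mortality of piecewise affine dynamical systems*, Theoretical Computer Science, 2001, 255, 687–696.

[5] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, Journal of Computer and System Sciences, 2001, 62, 442–462.

[6] L. Cvetković, A. Hadjidimos and V. Kostić, *On the choice of parameters in MAOR type splitting methods for the linear complementarity problem*, Numerical Algorithms, 2014, 67, 793–806.

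[7] B. Kumar, A. K. S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948, 2026.

[8] W. Li, *A general modulus-based matrix splitting method for linear complementarity problems of $H$-matrices*, Applied Mathematics Letters, 2013, 26, 1159–1164.

[9] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM Journal on Numerical Analysis, 1979, 16, 964–979.

[10] Y. Liu, S. Wu and C. Li, *Improved convergence theorem for the general modulus-based matrix splitting method*, Journal of Applied Analysis and Computation, 2025, 15, 951–957.

[11] H. T. Siegelmann and E. D. Sontag, *Analog computation via neural networks*, Theoretical Computer Science, 1994, 131, 331–360.

[12] G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Part I*, IEEE Transactions on Automatic Control, 1966, 11, 228–238.

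[13] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM Journal on Control, 1968, 6, 89–108.

[14] L.-L. Zhang and Z.-R. Ren, *Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems*, Applied Mathematics Letters, 2013, 26, 638–642.

[15] H. Zheng, W. Li and S. Vong, *A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems*, Numerical Algorithms, 2017, 74, 137–152.
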